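# Data Nets in Every Space Where Sampling Works

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $K$-clustering in an arbitrary metric space, with distortion a fixed power of the distance. A data net is a list of candidate codewords that contains a $(1+\epsilon)$-optimal codebook for every partition of the data into $K$ cells. We prove that nets of size $\exp(\mathrm{poly}(1/\epsilon)\log^3(2K))$ exist if and only if the optimal distortion of a *single* codeword is approximated by that of a random sample of polynomial size. When this holds, the nets can be built deterministically. As applications we obtain deterministic approximation schemes, in every dimension, for clustering matrices in the trace norm and for Wasserstein $K$-means of Gaussians.

## I Introduction

A random sample can reveal two things about a cluster: what it costs, and where its center belongs. Sampling algorithms for clustering rely on the second. Effros and Schulman [11] showed that, for squared error in $\mathbb R^d$, random sampling can be replaced by a deterministic list of candidate codewords, a *data net*, whose size does not depend on the number $n$ of data points. They expected the method to reach many other clustering criteria. Their construction, however, cuts space into boxes and counts them by volume, and its size is exponential in $d$.

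The present paper determines how far the method reaches. If samples reveal merely the *cost* of one cluster, then data nets exist for every $K$, and they can be computed without random bits. No convexity or bound on dimension is assumed, and the optimal codeword of the sample is not assumed to be of any use. Conversely, small data nets for $K=2$ force samples to reveal the cost.

The criterion can be checked directly. We verify it for $K$-median and $K$-means of matrices in the trace norm, and for $K$-means of Gaussians in the quadratic Wasserstein distance, with no bound on condition numbers. For neither problem do we know of an earlier approximation scheme polynomial in the dimension, even a randomized one for $K=2$.

We mention only the closest earlier work. Candidate lists go back to Matoušek [18], and Har-Peled and Kushal [15] gave small ones in fixed dimension. Cohen-Addad, Saulpic, and Schwiegelshohn [10] removed the dependence on dimension in Euclidean space. They obtain deterministic lists of size $K^{\mathrm{poly}(1/\epsilon)}$, which in that space is better than our general bound. The randomized scheme of Kumar, Sabharwal, and Sen [17] was extended by Ackermann, Blömer, and Sohler [2] to distortion measures for which the optimal codeword of a sample is good for the population. Carmel and Krauthgamer [7] apply this to $\ell_1$ and its subsets. Bhattacharya, Jaiswal, and Kumar [4] give random Euclidean lists that serve any one fixed partition. Abbasi et al. [1] give randomized schemes for spaces of bounded scatter dimension. All of these results provide sufficient conditions. Ours is also necessary, and it follows from the sampling condition of [2].

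The main step is to turn costs into locations. The expected cost of a sample is a polynomial in the weights of the data points. Even if it says nothing about good codewords, its derivatives tell a wrong guess at a cluster from the true cluster. We show that boundedly many derivatives do so for all guesses and all clusters at once.

The surrounding tools are borrowed. Correcting a guess by tests is the weak regularity and boosting method of [12, 20, 16]. Our greedy selection of tests is a form of kernel herding [8]. The reduction to boundedly many scales follows [11] and the ring decomposition of [6].

## II Preliminaries

Fix $z\ge1$ and a class $\mathcal M$ of metric spaces, for instance one space for each dimension. The distortion is $\rho(x,c)=\mathrm{dist}(x,c)^z$, and any point of the space may be a codeword. For a finite multiset $C$ and a finitely supported distribution $p$, let

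$$\rho(C,c)=\sum_{x\in C}\rho(x,c),\qquad \rho(p,c)=\mathbb E_{x\sim p}\,\rho(x,c),\qquad \Delta(\cdot)=\inf_c\rho(\cdot,c).$$

The data set is $\mathcal T=\{x_1,\dots,x_n\}$, with $n\ge\max(K,2)$. Its optimal total distortion with $K$ codewords is $\Delta_K$. Accuracy parameters lie in $(0,1)$. Implied constants depend only on $z$ and $\mathcal M$, and $\mathrm{poly}(x)$ means $(2x)^{O(1)}$.

A finite set $N$ is a **$(K,\epsilon)$-data net** for $\mathcal T$ if every partition of $\mathcal T$ into at most $K$ cells $C_k$ satisfies

$$\sum_k\min_{q\in N}\rho(C_k,q)\le(1+\epsilon)\sum_k\Delta(C_k).$$

We ask this of every partition because, for the optimal partition alone, existence would be trivial. The same net therefore serves problems that constrain the cells, such as capacitated or fair clustering.

Let $p_m$ be the empirical distribution of $m$ independent draws from $p$. Always $\mathbb E\Delta(p_m)\le\Delta(p)$. The class $\mathcal M$ is **estimable with sample size $m(\cdot)$** if

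$$\mathbb E\,\Delta(p_{m(\eta)})\ge\Delta(p)-\eta R^z$$

for every $\eta$ and every finitely supported $p$ whose support has diameter at most $R$.

**Theorem 1** *The following are equivalent.*

*(a) $\mathcal M$ is estimable with $m(\eta)=\mathrm{poly}(1/\eta)$.*

*(b) For all $K$ and $\epsilon$, every data set has a $(K,\epsilon)$-data net of size $\exp(\mathrm{poly}(1/\epsilon)\log^3(2K))$.*

*(c) For all $\epsilon$, every data set has a $(2,\epsilon)$-data net of size $\exp(\mathrm{poly}(1/\epsilon))$.*

Our algorithms use real arithmetic, distance evaluations, and a deterministic *oracle* for $K=1$. Given $p$ and $\zeta$, the oracle returns $q$ with $\rho(p,q)\le(1+\zeta)\Delta(p)$. Each of these operations counts as one step.

**Theorem 2** *Let $\mathcal M$ be estimable with any sample size. Put $m=m((\epsilon/c_1)^{z+1})$, where $c_1$ is a suitable constant. Every data set has a $(K,\epsilon)$-data net of size at most*

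$$N_0=\exp\big(O(m\,\epsilon^{-4z-4}\log^3(2K/\epsilon))\big).$$

*Such a net can be computed deterministically in $N_0\,n^{O(m)}$ steps, or with probability at least $2/3$ in $N_0\,n\log n$ steps.*

**Theorem 3** *Condition (a) holds, uniformly in $d$, for*

*(i) real matrices of a given shape, at most $d\times d$, under the trace norm, for every $z\ge1$;*

*(ii) nondegenerate Gaussians on $\mathbb R^d$ under the quadratic Wasserstein distance, for $z=2$.*

*Suppose further that the oracle is exact and, in case (i), also returns subgradients certifying optimality. Then a $(1+\epsilon)$-optimal codebook can be found deterministically with $2^{\mathrm{poly}(K/\epsilon)}\log n$ oracle calls and $2^{\mathrm{poly}(K/\epsilon)}d^{O(1)}n\log^2n$ other steps.*

In both cases the problem for $K=1$ is a convex program, so the approximate oracle needed by Theorem 2 runs in polynomial time. Case (i) contains Euclidean space as the $d\times1$ matrices.

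One normalization is used repeatedly. Let $Y$ have diameter $R>0$, and fix $y_0\in Y$. A codeword farther than $2R$ from $y_0$ is worse than $y_0$ for every point of $Y$, and we always replace it by $y_0$. Distortions on $Y$ then lie in $[0,(3R)^z]$. We *normalize* by dividing them by $(3R)^z$. We also write $\langle p,h\rangle=\sum_yp(y)h(y)$.

## III Designing a Data Net from Sample Costs

Fix $\delta\le1/6$, eventually $\delta=\epsilon/c_1$, and set

$$\eta=\delta^{z+1},\qquad \Lambda=4K/\delta^z .$$

A *local instance* is a finite multiset $Y$ with a positive distribution $\pi$ on it. A codeword $q$ *serves* a distribution $w$ on $Y$ if

$$\rho(w,q)\le\Delta(w)+5\eta\,(3\,\mathrm{diam}\,Y)^z.$$

A *local net* is a set containing a codeword that serves each distribution $w\le\Lambda\pi$. If $\mathrm{diam}\,Y=0$, one point suffices. The algorithm runs as follows.

1. Find a rough codebook $A$, whose members we call anchors.
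2. Use $A$ to define $\mathrm{poly}(K/\delta)$ local instances.
3. For each instance, grow a tree of reweightings of $\pi$ and call the oracle at each node. This gives a local net.
4. Let $N$ be the union of $A$ and the local nets. To cluster, try every set of at most $K$ points of $N$.

### The Anchors

Let $A$ have at most $2K$ points. Write $a_i$ for an anchor nearest to $x_i$, and put $r_i=\mathrm{dist}(x_i,a_i)$ and $D=\sum_ir_i^z$. We want $D=O(\Delta_K)$.

Restricting codewords to $\mathcal T$ loses at most a factor $2^z$. For the restricted problem, local search gives a deterministic polynomial-time $O(1)$-approximation in any metric [14]. Alternatively, draw $2K$ anchors in succession, each with probability proportional to its current distortion. This takes $O(nK)$ steps and gives $\mathbb ED=O(\Delta_K)$ in any metric [21].

### The Local Instances

For $a\in A$ and $R$ an integer power of 2, define

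$$\begin{aligned}
A(a,R)&=\{a'\in A:\mathrm{dist}(a,a')\le2R/\delta\},\\
J(R)&=\{i:\delta R<r_i\le R/\delta\},\\
J(a,R)&=\{i\in J(R):\mathrm{dist}(x_i,a)\le R/\delta\}.
\end{aligned}$$

Call $R$ *heavy* if $\sum_{i\in J(R)}r_i^z>\delta^zD/K$. Each index belongs to $O(\log(1/\delta))$ of the sets $J(R)$, so there are $O(K\delta^{-z}\log(1/\delta))$ heavy scales.

If $R$ is heavy and $J(a,R)\neq\emptyset$, let $Y(a,R)$ be the disjoint union of $A(a,R)$ and $\{x_i:i\in J(a,R)\}$. Let $\pi$ spread mass $1/2$ uniformly on each of the two parts. Otherwise let $Y(a,R)=A(a,R)$, with $\pi$ uniform.

At most $|A|^2$ distinct instances are of the second kind. So there are $O(K^2\delta^{-z}\log(1/\delta))$ instances in all. The diameter of $Y(a,R)$ is at most $4R/\delta$.

### A Tree of Reweightings

Fix a local instance. A *test* is a function on $Y$ whose values lie in an interval of length 1.

**Lemma 4** *Let $0<\theta\le1$, $t=\lceil2\theta^{-2}\ln\Lambda\rceil$, and $\Gamma=e^{\theta t}$. Suppose each positive distribution $p\le\Gamma\pi$ is assigned a codeword $q(p)$ and at most $b$ tests. Suppose that whenever $q(p)$ fails to serve some $w\le\Lambda\pi$, one of these tests has $\langle w-p,h\rangle\ge\theta$. Then there is a local net of size at most $(b+1)^t$.*

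*Proof:* Grow a tree of depth $t$ with root $\pi$. A node $p$ has one child $p'\propto p\,e^{\theta h}$ for each of its tests $h$. Since $p'\le e^\theta p$, every node is at most $\Gamma\pi$. Collect the codewords of all nodes.

Suppose none of them serves $w\le\Lambda\pi$. Descend from the root, always using a test with $\langle w-p,h\rangle\ge\theta$. By Hoeffding's lemma,

$$\mathrm{KL}(w\|p')-\mathrm{KL}(w\|p)=-\theta\langle w,h\rangle+\ln\langle p,e^{\theta h}\rangle\le-\theta\langle w-p,h\rangle+\frac{\theta^2}8\le-\frac{7\theta^2}8 .$$

Since $\mathrm{KL}(w\|\pi)\le\ln\Lambda$, the divergence is negative after $t$ steps, which is impossible. □

### Choosing the Tests

Normalize distortions to $[0,1]$. Let $m=m(\eta)$ and $\theta=\eta/8$, and take $t$ and $\Gamma$ from Lemma 4. Note that $\Gamma\ge\Lambda$. The next lemma is the only place where the construction uses estimability.

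**Lemma 5** *There are $s=\exp(O(m\eta^{-2}\log^2\Lambda))$ functions $h_j:Y\to[0,1]$ with the following property. For all distributions $p,w\le\Gamma\pi$ with $\Delta(p)\ge\Delta(w)+3\eta$, some $j$ has $|\langle p-w,h_j\rangle|\ge\theta$.*

*Proof:* Call the oracle on the multiset $\{y_1,\dots,y_m\}$ with $\zeta=\min(\eta,1/m)$. Let $\varphi(y_1,\dots,y_m)$ be the total distortion of its answer. Then $\varphi$ is symmetric and exceeds the optimum by at most $\min(\eta m,1)$. By estimability, the polynomial

$$\Phi(p)=\frac1m\,\mathbb E_{y_1,\dots,y_m\sim p}\,\varphi(y_1,\dots,y_m)$$

is within $\eta$ of $\Delta(p)$ for every $p$.

Changing one argument changes the optimum by at most 1, and hence changes $\varphi$ by at most 2. So for $u\in Y^{m-1}$ the function

$$\kappa_u(y)=\tfrac12\big(\varphi(u,y)-\min_{y'}\varphi(u,y')\big)$$

has values in $[0,1]$. Our tests will be chosen among these functions.

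Let $p$ and $w$ be as in the statement. Replacing $w$ by $p$ in one argument at a time gives

$$\eta\le\Phi(p)-\Phi(w)=2\,\mathbb E_{u\sim\nu}\langle p-w,\kappa_u\rangle,\qquad \nu=\frac1m\sum_{j=1}^mp^{\otimes(j-1)}\otimes w^{\otimes(m-j)} .$$

The distribution $\nu$ depends on $p$ and $w$. We remove that dependence by passing to a high moment. Let $\mu=\pi^{\otimes(m-1)}$ and $\ell=\lceil m\log_2\Gamma\rceil$. Since $\nu\le\Gamma^m\mu$, Jensen's inequality gives

$$\mathbb E_{u\sim\mu}\langle p-w,\kappa_u\rangle^{2\ell}\ge\Gamma^{-m}(\eta/2)^{2\ell}\ge(\eta/4)^{2\ell}.\tag{1}$$

In the Hilbert space $L_2(\pi)^{\otimes2\ell}$, put $\xi_u=\kappa_u^{\otimes2\ell}-\mathbb E_{u'\sim\mu}\kappa_{u'}^{\otimes2\ell}$. Then $\mathbb E_\mu\xi_u=0$ and $\mathbb E_\mu\|\xi_u\|^2\le1$. So for any vector $\xi$, some $u$ satisfies $\|\xi+\xi_u\|^2\le\|\xi\|^2+1$. Choosing greedily, we find $u_1,\dots,u_s$ with

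$$\Big\|\frac1s\sum_j\xi_{u_j}\Big\|\le\frac12\Big(\frac{\eta}{4\Gamma}\Big)^{2\ell},\qquad s=\big\lceil4(4\Gamma/\eta)^{4\ell}\big\rceil.\tag{2}$$

Set $h_j=\kappa_{u_j}$. This choice does not involve $p$ or $w$.

The function $v=(p-w)/\pi$ has norm at most $\Gamma$ in $L_2(\pi)$. Also, $\langle p-w,\kappa_u\rangle^{2\ell}$ is the inner product of $v^{\otimes2\ell}$ with $\kappa_u^{\otimes2\ell}$. By (1), (2), and Cauchy–Schwarz,

$$\frac1s\sum_j\langle p-w,h_j\rangle^{2\ell}\ge\frac12(\eta/4)^{2\ell}\ge\theta^{2\ell}.$$

The bound on $s$ follows from $\ln\Gamma=O(\eta^{-1}\log\Lambda)$. □

**Lemma 6** *Every local instance has a local net of size $\exp(O(m\eta^{-4}\log^3\Lambda))$.*

*Proof:* Let $q=q(p)$ be the oracle's answer with $\zeta=\eta$. Use the tests $\rho(\cdot,q)$ and $\pm h_1,\dots,\pm h_s$. Suppose $\rho(w,q)>\Delta(w)+5\eta$. If $\rho(w,q)-\rho(p,q)\ge\eta$, the first test works. Otherwise

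$$\Delta(p)\ge\rho(p,q)-\eta>\rho(w,q)-2\eta>\Delta(w)+3\eta,$$

and Lemma 5 supplies a test. Apply Lemma 4 with $b=2s+1$. □

Once distortions are normalized, Lemmas 4–6 make no use of the metric. They hold for every estimable distortion measure with values in $[0,1]$.

## IV The Net is Good

We now show that the local nets together handle clusters of every size and scale.

**Theorem 7** *There is a constant $c_0\geq 3$, depending only on $z$, with the following property. Let $A$ be any nonempty set of at most $2K$ anchors. Let $N$ contain $A$ and a local net for every instance $Y(a,R)$. Then every partition of $\mathcal T$ into at most $K$ cells satisfies*

$$\sum_k\min_{q\in N}\rho(C_k,q)\le(1+c_0\delta)\sum_k\Delta(C_k)+c_0\delta D .$$

*Proof:* Fix a nonempty cell $C$, viewed as a set of indices, and any codeword $c$. Define $R_0$ by

$$|C|R_0^z=\rho(C,c)+\sum_{i\in C}r_i^z+D/K.$$

It suffices to find $q\in N$ with

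$$\rho(C,q)\le\rho(C,c)+O(\delta)|C|R_0^z.\tag{3}$$

The theorem then follows by summing over cells and taking the infimum over their codewords. If $R_0=0$, then $c\in A$ and we take $q=c$. Otherwise let $R$ be the power of 2 in $[R_0,2R_0)$.

For a function $f$ on $C$, write $\|f\|=(|C|^{-1}\sum_{i\in C}|f_i|^z)^{1/z}$. Both $\|\mathrm{dist}(x_i,c)\|$ and $\|r_i\|$ are at most $R$. Let $a$ be an anchor nearest to $c$. For each $i$ we have $\mathrm{dist}(a,c)\le\mathrm{dist}(x_i,c)+r_i$. Hence $\mathrm{dist}(a,c)\le2R$ and $\|\mathrm{dist}(x_i,a)\|\le3R$.

Call $i\in C$ *near* if $\mathrm{dist}(x_i,a)\le R/\delta$, and *far* otherwise. By Markov's inequality, at least half of $C$ is near.

**Moving the near points.** A near index has $r_i\le R/\delta$ and $a_i\in A(a,R)$. Put $x_i'=x_i$ if $R$ is heavy and $r_i>\delta R$, and put $x_i'=a_i$ otherwise. Every $x_i'$ lies in $Y(a,R)$.

Points move farther than $\delta R$ only if $R$ is not heavy. In that case they lie in $J(R)$, and the sum of their $r_i^z$ is at most $\delta^zD/K\le|C|(\delta R)^z$. So the displacement has norm at most $2\delta R$.

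**Serving the near points.** Let $w$ be the empirical distribution of the $x_i'$. It gives each element of $J(a,R)$ mass at most $2/|C|$. Moreover,

$$|J(R)|\le D/(\delta R)^z\le K|C|/\delta^z,$$

and each anchor of $Y(a,R)$ has $\pi$-mass at least $1/(4K)$. Therefore $w\le\Lambda\pi$. Some $q\in N$ serves $w$, so

$$\rho(w,q)\le\rho(w,c)+5\eta(12R/\delta)^z=\rho(w,c)+O(\delta)R^z .$$

Restricted to near indices, $\mathrm{dist}(x_i',c)$ has norm at most $2R$, and so $\mathrm{dist}(x_i',q)$ has norm $O(R)$. Moving the points back changes each of these norms by at most $2\delta R$, and its $z$th power by $O(\delta)R^z$. Thus the near points pay at most $O(\delta)|C|R^z$ more for $q$ than for $c$.

**Serving the far points.** At least half of $C$ is near, so the same two norm bounds give $\mathrm{dist}(q,c)=O(R)$. A far point has $\mathrm{dist}(x_i,c)\ge R/\delta-2R\ge R/(2\delta)$. Hence $\rho(x_i,q)\le(1+O(\delta))\rho(x_i,c)$. This proves (3). □

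Take $D=O(\Delta_K)$ and $\delta=\epsilon/c_1$ with $c_1$ large. Every partition has $\sum_k\Delta(C_k)\ge\Delta_K$, so $N$ is a $(K,\epsilon)$-data net. Lemma 6 and the count of instances give the size bound of Theorem 2. In particular, (a) implies (b) in Theorem 1. Clearly (b) implies (c).

## V The Sampling Condition is Necessary

We finish the proof of Theorem 1 by showing that (c) implies (a). Suppose $(2,\epsilon)$-data nets of size $\exp((2/\epsilon)^\gamma)$ always exist. Fix $p$, normalize distortions on its support, and let $e_m=\mathbb E\Delta(p_m)$.

Draw independent samples $S=(y_1,\dots,y_m)$ and $S'=(y_1',\dots,y_m')$ from $p$. Let $N$ be a net for their union $\mathcal T$, chosen as a function of the multiset $\mathcal T$ alone. Put

$$Z=\max_{q\in N}\frac{|\rho(S,q)-\rho(S',q)|}{2m}.$$

Swapping each pair $(y_i,y_i')$ independently at random preserves both $N$ and the joint law of the samples. Under these swaps, each $(\rho(S,q)-\rho(S',q))/(2m)$ is a sum of $m$ independent symmetric terms bounded by $1/(2m)$. The subgaussian maximal inequality gives $\mathbb EZ=O(\sqrt{\epsilon^{-\gamma}/m})$.

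For every $q\in N$ we have $\Delta(\mathcal T)/(2m)\le\rho(S,q)/m+Z$, and likewise for $S'$. Minimize each bound over $q$, average the two, and apply the net property to the partition $(S,S')$. This gives

$$\frac{\Delta(\mathcal T)}{2m}\le(1+\epsilon)\frac{\Delta(S)+\Delta(S')}{2m}+Z .$$

For $m\ge2$, take expectations and set $\epsilon=m^{-1/(\gamma+2)}$. Then $e_{2m}\le e_m+O(m^{-1/(\gamma+2)})$.

The normalized $\Delta$ is 1-Lipschitz in total variation and $p$ has finite support, so $e_m\to\Delta(p)$. Summing over $m,2m,4m,\dots$ gives

$$\Delta(p)-e_m=O(m^{-1/(\gamma+2)}),$$

which is (a). □

## VI Estimable Spaces

### Standard Examples

In these examples the support of $p$ has diameter at most 1.

**Spaces where samples locate the codeword.** Suppose that, for every $p$, some fixed rule turns $m$ samples into a codeword of expected distortion at most $\Delta(p)+\eta$. We follow an argument of [19]. Run the rule on $p_{m'}$, with $m'=\lceil(m+1)^2/\eta\rceil$, and test it on one further draw from $p_{m'}$. With probability at least $1-\eta$ the $m+1$ indices drawn are distinct, and the points are then independent draws from $p$. So $\mathbb E\Delta(p_{m'})+\eta\ge(1-\eta)\Delta(p)$. Thus metric spaces with the sampling property of [2] are estimable.

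**Complete CAT(0) spaces.** These include hyperbolic spaces and spaces of phylogenetic trees. We use the stability argument of [5]. On the ball of radius 2 about $y_0$, each $\rho(y,\cdot)$ is geodesically convex and $L$-Lipschitz, with $L=z3^{z-1}$. Let $\hat c$ minimize $\rho(p_m,c)+\lambda\,\mathrm{dist}(c,y_0)^2$ on this ball. By strong convexity, replacing one sample moves $\hat c$ by at most $L/(\lambda m)$. Hence

$$\Delta(p)\le\mathbb E\rho(p,\hat c)\le\mathbb E\rho(p_m,\hat c)+\frac{L^2}{\lambda m}\le\mathbb E\Delta(p_m)+4\lambda+\frac{L^2}{\lambda m},$$

and $m(\eta)=O(\eta^{-2})$.

**A class that is not estimable.** In $\ell_\infty^d$, let $p$ be uniform on the $2d$ points at distance $1/2$ from the origin along the axes. Then $\Delta(p)=2^{-z}$. A sample of size $o(\sqrt d)$ usually contains no opposite pair, and then lies in a ball of radius $1/4$. This agrees with the hardness of approximating clustering in $\ell_\infty$ for constant $K$ [9].

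### Certificates of Near-Optimality

For the spaces of Theorem 3 we prove an inequality that yields both estimability and a fast algorithm. Both classes admit dilations, so we may again assume diameter at most 1.

**Lemma 8** *In either case of Theorem 3, let $p$ have finite support $Y$ of diameter at most 1, and let $q$ be optimal for $p$. For each $\eta$ there are vectors $g_y$ of dimension $O(d^2)$ and positive semidefinite quadratic forms $Q_y$, for $y\in Y$, such that:*

*1. $\mathbb E_pg_y=0$;*

*2. $Q_{y'}(g_y)\le\beta$ for all $y,y'$, where $\beta=\mathrm{poly}(1/\eta)$ and $\beta\ge 1$;*

*3. every distribution $w$ on $Y$ satisfies*

$$\rho(w,q)-\Delta(w)\le\eta+\mathbb E_{y\sim w}\,Q_y(\mathbb E_wg).\tag{4}$$

Estimability follows by taking $w=p_m$. We have $\mathbb E\rho(p_m,q)=\Delta(p)$. In the expansion of $Q_{y_i}(m^{-1}\sum_jg_{y_j})$, each cross term has a factor of mean zero that is independent of the rest. So $\Delta(p)-\mathbb E\Delta(p_m)\le\eta+\beta/m$, which proves the first part of Theorem 3.

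The rest of this section proves Lemma 8. Here $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_1$ is the trace norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The optimal $q$ is within distance 2 of every point of $Y$.

**Case (i): the trace norm.** Translate so that $q=0$. Then $\|y\|_1\le2$, and only competitors $c$ with $\|c\|_1\le4$ matter. Put $t_y=z\|y\|_1^{z-1}$, which is at most $L=z2^{z-1}$. Optimality of $q$ gives matrices $g_y$ with

$$\mathbb E_pg_y=0,\qquad\|g_y\|_{\rm op}\le t_y,\qquad\langle g_y,y\rangle=t_y\|y\|_1 .$$

Given $w$, let $G=\mathbb E_wg_y$ and $\tau=\eta/6$. Let $P$ and $P'$ project onto the left and right singular vectors of $G$ with singular value above $\tau$. Put $g_y'=(I-P)g_y(I-P')$. Then $\|g_y'\|_{\rm op}\le t_y$ and $\|\mathbb E_wg_y'\|_{\rm op}\le\tau$. By convexity,

$$\|y-c\|_1^z\ge\|y\|_1^z+t_y(\|y-c\|_1-\|y\|_1)\ge\|y\|_1^z-\langle g_y-g_y',y\rangle-\langle g_y',c\rangle .$$

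Since $g_y-g_y'=Pg_y+(I-P)g_yP'$, averaging gives

$$\rho(w,0)-\rho(w,c)\le4\tau+L\,\mathbb E_w(\|Py\|_1+\|yP'\|_1).$$

Factor $y=a_yb_y$ with $\|a_y\|^2=\|b_y\|^2=\|y\|_1$. Since $P\preceq GG^{\mathsf T}/\tau^2$,

$$\|Py\|_1\le\|Pa_y\|\,\|b_y\|\le\sqrt2\,\|G^{\mathsf T}a_y\|/\tau.$$

Similarly $\|yP'\|_1\le\sqrt2\,\|Gb_y^{\mathsf T}\|/\tau$. The inequality $x\le\tau+x^2/(4\tau)$, used twice, now gives (4) with

$$Q_y(G)=\frac{L^2}{2\tau^3}\big(\|G^{\mathsf T}a_y\|^2+\|Gb_y^{\mathsf T}\|^2\big).$$

Finally, $Q_{y'}(g_y)\le2L^4/\tau^3$.

**Case (ii): Gaussians.** The squared distance between two Gaussians is the squared distance between their means plus that between the centered Gaussians. The means contribute to the left side of (4) exactly the squared distance between their $w$-average and their $p$-average. We account for this by appending the mean of $y$, minus its $p$-average, to $g_y$, and adding the squared length of that component to $Q_y$. It remains to treat centered Gaussians, which we identify with their covariances $\Sigma_y$.

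By [3, Theorem 6.1], the optimal covariance $B$ is positive definite, and the positive definite matrices $T_y$ defined by $T_yBT_y=\Sigma_y$ satisfy $\mathbb E_pT_y=I$. These matrices are the optimal transport maps. So $V_y=(T_y-I)B^{1/2}$ has $\|V_y\|=\mathrm{dist}(\Sigma_y,B)\le2$.

Let $S\succ0$. Integrating $2x^{\mathsf T}x'\le x^{\mathsf T}S^{-1}x+x'^{\mathsf T}Sx'$ over an optimal coupling gives, for every covariance $C$,

$$\mathrm{dist}(\Sigma_y,C)^2\ge\mathrm{tr}\,\Sigma_y(I-S^{-1})+\mathrm{tr}\,C(I-S).$$

At $C=B$, expansion shows that the right side equals $\|V_y\|^2-\|S^{-1/2}(S-T_y)B^{1/2}\|^2$. If matrices $S_y\succ0$ satisfy $\mathbb E_wS_y=I$, then the $w$-average of the right side does not depend on $C$. Therefore

$$\rho(w,B)-\Delta(w)\le\mathbb E_w\,f_y^2,\qquad f_y=\|S_y^{-1/2}(S_y-T_y)B^{1/2}\|.\tag{5}$$

We obtain suitable $S_y$ from $T_y$ in two steps.

*Bounding the spectrum.* Let $0<\tau\le1/2$ and $\lambda=\tau^{-2}$. Let $X_y$ be the positive part of $T_y-\lambda I$, and define

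$$\bar X=\mathbb E_pX_y,\qquad U_y=(1-\tau)(T_y-X_y+\bar X)+\tau I .$$

Then $0\preceq\bar X\preceq I$, $\mathbb E_pU_y=I$, and $\tau I\preceq U_y\preceq(\lambda+1)I$. The scalar inequality $(t-\lambda)_+\le(t-1)^2/\lambda$ gives

$$\|\bar XB^{1/2}\|^2\le\mathrm{tr}\,B\bar X\le4\tau^2.$$

Since $U_y\succeq(T_y-X_y)/2$, we also have $X_yU_y^{-1}X_y\preceq2X_y^2/\lambda\preceq2\tau^2(T_y-I)^2$. Now

$$U_y-T_y=(1-\tau)(\bar X-X_y)-\tau(T_y-I).$$

Bounding the three terms separately, and using $U_y^{-1}\preceq I/\tau$ for the first and last, gives

$$\|U_y^{-1/2}(U_y-T_y)B^{1/2}\|=O(\sqrt\tau).\tag{6}$$

Put $g_y=U_y-I$. Then $\mathbb E_pg_y=0$ and $\|g_y\|_{\rm op}\le\lambda$. Since $(T_y-X_y-I)^2\preceq(T_y-I)^2$, we also have $\|g_yB^{1/2}\|\le\|V_y\|+\|\bar XB^{1/2}\|\le4$.

*Correcting the mean.* Let $G=\mathbb E_wg_y$, so that $I+G\succeq\tau I$. Put $W=(I+G)^{-1/2}$ and $S_y=WU_yW$. Then $\mathbb E_wS_y=I$, and

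$$f_y=\|U_y^{1/2}WB^{1/2}-U_y^{-1/2}W^{-1}T_yB^{1/2}\| .$$

With $I$ in place of $W$, this is the left side of (6). Comparing eigenvalues gives $(W^{-1}-I)^2\preceq G^2$ and $(W-I)^2\preceq G^2/\tau$. Since $T_yB^{1/2}=B^{1/2}+V_y$, it follows that

$$f_y\le O(\sqrt\tau)+\sqrt{(\lambda+1)/\tau}\,\|GB^{1/2}\|+\tau^{-1/2}\big(\|GB^{1/2}\|+\|GV_y\|\big).$$

Take $\tau$ to be a small constant multiple of $\eta$. Then (5) gives (4) with

$$Q_y(G)=c_2\,\tau^{-3}\big(\|GB^{1/2}\|^2+\|GV_y\|^2\big)$$

for an absolute constant $c_2$. Finally, $Q_{y'}(g_y)=O(\tau^{-7})$. □

## VII Complexity

**The general algorithm.** After the anchors are chosen, we find the heavy scales by sorting the $r_i$. Each local instance has at most $3n$ points, so there are $n^{O(m)}$ functions $\kappa_u$. The greedy choice in Lemma 5 needs only inner products of the tensors $\kappa_u^{\otimes2\ell}$. These are powers of inner products in $L_2(\pi)$, so the tensors are never formed. Each tree node costs one oracle call and $O(n)$ further steps. The total is $N_0n^{O(m)}$.

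For the randomized version, let $j_0$ be the number of local instances. In each instance, draw $10j_0s$ tuples $u$ independently from $\mu$. By Markov's inequality, their average violates the norm bound in (2) with probability at most $1/(10j_0)$. The random anchors satisfy $D=O(\Delta_K)$ with probability at least $9/10$. Each test costs $O(n)$ oracle calls on $m$ points. Enlarging the constant in $N_0$ completes the proof of Theorem 2.

Selecting the best codebook from the net takes a further $O(N_0^KKn)$ steps.

**The spaces of Theorem 3.** Here Lemma 8 supplies tests without enumerating tuples. We count a matrix decomposition as $d^{O(1)}$ steps. Scale the local instance to diameter 1. At a node $p$, let $q(p)$ be the optimal codeword, and put

$$Q=\mathbb E_{y\sim\pi}Q_y,\qquad v_y=\beta^{-1/2}Q^{1/2}g_y,$$

identifying a form with its matrix. Then $\|v_y\|\le1$ and $\mathbb E_pv=0$. If $q(p)$ does not serve $w\le\Lambda\pi$, then (4) gives $\|\mathbb E_wv\|\ge\sigma$, where $\sigma=\sqrt{\eta/(\beta\Lambda)}$.

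Let $k=\lceil4\Lambda/\sigma^2\rceil$. Take the top $k$ eigenvectors $\omega_j$ of $\mathbb E_\pi v_yv_y^{\mathsf T}$, or all of them if there are fewer. This matrix has trace at most 1. So every unit vector $x$ orthogonal to the $\omega_j$ satisfies

$$(x^{\mathsf T}\mathbb E_wv)^2\le\Lambda\,\mathbb E_\pi(x^{\mathsf T}v_y)^2\le\Lambda/k\le\sigma^2/4 .$$

Hence $|\omega_j^{\mathsf T}\mathbb E_wv|\ge\sigma/(2\sqrt k)$ for some $j$. Lemma 4 now applies with the tests $y\mapsto\pm\omega_j^{\mathsf T}v_y/2$ and $\theta=\sigma/(4\sqrt k)$. The tree has $2^{\mathrm{poly}(K/\delta)}$ nodes, each costing one oracle call and $d^{O(1)}n$ other steps.

It remains to find the anchors quickly. As in [11], start from the $O(nK)$-time 2-approximation for the $K$-center problem [13], which gives $D\le2^zn\Delta_K$. Build the net with $\delta=1/(2c_0)$, and replace $A$ by the best codebook in it. By Theorem 7, the new distortion is at most $\frac32\Delta_K+\frac12D$. After $O(\log n)$ rounds we have $D\le4\Delta_K$. One last round with $\delta=\epsilon/(5c_0)$ gives a $(1+\epsilon)$-optimal codebook. Each round includes one sort, and Theorem 3 follows. □

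*Comment:* In the general deterministic algorithm, the exponent of $n$ is independent of $K$ but depends on $\epsilon$. We do not know whether that dependence can be removed for every estimable class. Nor do we know whether the size of the net can always be made polynomial in $K$.
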